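# Limits of replicated simulated annealing with many colors: the paramagnetic spinodal on planted regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicated Simulated Annealing (RSA) cools $y$ ferromagnetically coupled copies of a system. For planted 5-coloring, Angelini and Ricci-Tersenghi found numerically that it reaches the Kesten–Stigum threshold. They located annealing thresholds by asking whether the paramagnet becomes unstable towards the planted solution before it turns glassy. We ask how much the replicas can gain under this criterion when their number and their coupling are chosen freely. For planted $q$-coloring of random regular graphs with $q$ large, the gain is a bounded factor. We treat the exact cavity equations and all their locally stable, color-symmetric solutions that are mixtures of independent replicas. Uniformly in $y$, in the coupling and in the temperature, such a state cannot reach its spinodal before the glass transition unless the degree is at least of order $q^3/\log q$. One replica achieves this order, while the Kesten–Stigum threshold is $(q-1)^2$. Below the same scale, no configuration of the graph has the edge statistics of such a state at its spinodal. These results concern the phase diagram and are not lower bounds on running times.

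## I. Introduction

In many inference problems Belief Propagation (BP) works at signal strengths where plain Monte Carlo fails. Monte Carlo needs much less knowledge of the model, so a simple modification that closes this gap would be valuable.

Planted coloring is a standard test [1]. BP detects the planted $q$-coloring above the Kesten–Stigum (KS) threshold $c_{\rm KS}=(q-1)^2$. Angelini and Ricci-Tersenghi [2] proposed that Simulated Annealing (SA) succeeds when, on cooling, the spinodal temperature $T_{\rm KS}$ of the paramagnet comes before the dynamical temperature $T_d$. At $q=5$ this gives $c_{\rm SA}\simeq18$, against $c_{\rm KS}=16$.

They then studied the replicated algorithm of Ref. [3] and found the gap closed, already with two replicas. They asked whether this persists in all planted problems, at least for large $y$. Their computation uses an approximate BP on the replicated graph. The exact equations, whose variables take $q^y$ values, were left open.

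Such equations were later solved numerically for two copies of unplanted hypergraph bicoloring, where the coupling lowers the clustering threshold [4]. There are also recovery guarantees for unreplicated Glauber dynamics, in the two-community block model at a large constant times the KS threshold [5] and, with time averaging, in tensor PCA [6]. We know of no earlier bound on the threshold of the replicated coloring model that is uniform in $y$.

At $q=5$ the gap is small, so closing it says little about the strength of the method. We ask instead: **by how large a factor can coupled replicas lower the threshold?** Large $q$ is the natural test, because there the gap diverges. We work on regular planted graphs, with the criterion of Ref. [2] and the symmetric paramagnetic states defined in Sec. II. Our results are the following.

**Threshold of one replica.** As $q\to\infty$, the criterion gives $c_{\rm SA}\sim q^3/(2\log q)$.

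**Replicas gain a bounded factor.** For large $q$, the threshold is at least a constant times $q^3/\log q$, whatever the number of replicas and the ferromagnetic coupling. In this setting the question of Ref. [2] has a negative answer, even if $y$ is arbitrarily large compared with $q$.

**Slower cooling does not reach the spinodal.** Below that scale, the planted graph has no configuration with the edge statistics of a stable paramagnet at or beyond its spinodal. This statement does not assume that annealing stops at $T_d$.

Section II defines the model and its transitions. Section III treats SA, and Sec. IV treats RSA. Section V discusses the scope of the results. The technical proofs are in the Appendices.

## II. The planted coloring problem and its replicated version

Split $N$ vertices into $q$ equal classes, and let $\sigma_i$ be the class of vertex $i$. Draw a uniform $(c+1)$-regular graph, $c\ge2$, with no edge inside a class and equally many edges between any two classes. Locally this is a tree with branching number $c$, in which each child has a uniform color different from that of its parent. We take $N\to\infty$ with all other parameters fixed.

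Each vertex carries $x=(x^1,\dots,x^y)\in[q]^y$. The RSA energy [2] is
$$H=\sum_{a}\sum_{(i,j)\in E}\delta_{x_i^a,x_j^a}-\frac{\gamma}{2y}\sum_i\sum_{a\ne a'}\delta_{x_i^a,x_i^{a'}},\qquad\gamma\ge0 .$$
For $T=1/\beta\in(0,\infty)$ we set
$$g=\beta\gamma,\qquad b=1-e^{-\beta},\qquad\theta=\frac b{q-b}.$$
Let $n=(n_s)_{s\in[q]}$ count the replicas of each color in $x$. We write $u$ for the uniform probability vector on $[q]$ and $|\cdot|$ for the Euclidean norm.

With $w(x)=e^{g|n|^2/2y}$ and $\psi(x,x')=\prod_a(1-b\,\delta_{x^a,x'^a})$, the exact cavity equation is
$$\mu(x)\propto w(x)Z(x)^c,\qquad Z(x)=\sum_{x'}\psi(x,x')\mu(x').\tag{1}$$

A **paramagnetic state** is a solution of the form $\mu=\int p^{\otimes y}P(dp)$, where $P$ is a law on probability vectors that is invariant under color permutations. Messages of this form are preserved by the iteration of (1), by damping and by limits (App. A). The definition therefore covers every solution reached from the uniform or the fully aligned message, under any schedule for $T$ and $\gamma$.

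A state defines the *pair law* $\propto\mu(x)\psi(x,x')\mu(x')$ and the reversible kernel $K(x,x')=\psi(x,x')\mu(x')/Z(x)$. Expectations refer to the pair law, and a prime denotes the other end of the edge.

**Stability.** Under (1), a relative perturbation $f(n)$ of all messages becomes $cKf$, up to an additive constant. We call the state *stable* if every eigenvalue of $K$ on mean-zero functions of $n$ is at most $1/c$. A state that fails this test has a growing mode even without a planted solution.

**Spinodal.** As in Ref. [2], we consider perturbations towards the planted solution that treat all replicas alike. The message from a vertex of class $s$ receives a relative perturbation $F_s(n)$. Here $F$ belongs to the space $V$ of maps with $\sum_sF_s=0$ that commute with color permutations. This space contains the response to a field favoring the planted colors.

Averaged over the classes of the children, one iteration sends $F$ to $-\frac c{q-1}KF$. If $\lambda$ is the norm of $K$ on $V$, the spinodal is at
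$$c\lambda=q-1 .$$
For $y=1$ we have $\lambda=\theta$, and we recover the line $T_{\rm KS}$ of Refs. [1,2].

**Glass transition.** Broadcast $x$ down the $c$-ary tree with kernel $K$. The state is *non-reconstructible* if the influence of the root on generation $k$ tends to zero in total variation. This is the standard meaning of $T>T_d$ [7]. On unplanted regular graphs, strict non-reconstruction and a first-moment condition are known to let a block version of annealing sample the Gibbs measure [8].

**Realizability.** Consider a configuration of the planted graph and the empirical law of $(\sigma_i,\sigma_j,x_i,x_j)$ over directed edges. Compare it with the product of the uniform law on distinct colors and the pair law. The state is *realizable* if, for every $\delta>0$, some configuration brings these two laws within distance $\delta$, with probability not tending to zero as $N\to\infty$. No algorithm can be in a state that is not realizable.

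Finally, a *retrieval state* is a stable, non-reconstructible paramagnetic state with $c\lambda>q-1$. These states form the window $T_d<T<T_{\rm KS}$ of Ref. [2]. We let $c_{\rm RSA}(y)$ be the least $c$ at which one exists for some $\gamma$ and $T$, and we put $c_{\rm SA}=c_{\rm RSA}(1)$.

## III. Simulated annealing with many colors

The following benchmark uses standard arguments. The first half of its proof is the entropy contraction method of Ref. [9].

**Proposition 1.** *As $q\to\infty$, $c_{\rm SA}=(1+o(1))\,q^3/(2\log q)$. The same expression bounds $c_{\rm RSA}(y)$ from above, uniformly in $y$.*

*Proof.* Fix $\delta\in(0,1)$. Suppose first that $c\ge(1+\delta)q^3/(2\log q)$, and take $\gamma=0$, $\theta=q/c$ and $\mu$ uniform. The replicas are independent and the eigenvalues of $K$ are $(-\theta)^k$. So the state is stable and $c\lambda=q$. It remains to check non-reconstruction for one replica.

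The ratio $(z\log z-z+1)/(z-1)^2$ decreases in $z$, and it is at most $1/(2\min(z,1))$. For a probability vector $p=u+v$ we have $pK=u-\theta v$, and hence
$$D(p\|u)\ge(\log q-1)|v|^2,\qquad D(pK\|u)\le\frac{q\theta^2|v|^2}{2(1-q\theta)} .$$
The information between the root and a generation is at most the sum of the contributions of the $c$ subtrees. At each generation it therefore contracts by the factor $q^3/[2(c-q^2)(\log q-1)]<1$.

Suppose now that $y=1$, $c\le(1-\delta)q^3/(2\log q)$ and $c\theta\ge q-1$. Then $cq\theta^2\ge(2+\delta)\log q$. Let each vertex guess a least frequent color among the guesses of its children, breaking ties at random. By symmetry, a guess copies the true color with some probability $\rho$ and is otherwise uniform.

Assume $\rho\ge1-\eta$ for the children, with $\eta=\eta(\delta)$ small, and consider the level $c/q-(1-3\eta)c\theta$. By Chebyshev's inequality, the count of the true color exceeds this level with probability $O(1/\log q)$. By Chernoff's bound, any other given color fails to exceed it with probability at most $e^{-(1-3\eta)^2cq\theta^2/2}=o(1/q)$. Thus $\rho\ge1-\eta$ persists up to the root, and the state is reconstructible. ∎

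## IV. Replicated simulated annealing

**Theorem 2.** *There are absolute constants $\kappa>0$ and $q_0$ with the following property. Let $q\ge q_0$ and $c\le\kappa q^3/\log q$, and let $y\ge1$, $\gamma\ge0$ and $T>0$ be arbitrary. Every stable paramagnetic state that is non-reconstructible or realizable satisfies*
$$\frac{c\lambda}{q-1}\le\frac12 .$$

Together with Proposition 1, this gives, uniformly in $y$,
$$\kappa\,\frac{q^3}{\log q}\le c_{\rm RSA}(y)\le\Big(\frac12+o(1)\Big)\frac{q^3}{\log q}.$$
So $c_{\rm SA}/c_{\rm RSA}(y)$ stays bounded, while $c_{\rm RSA}(y)/c_{\rm KS}$ diverges like $q/\log q$.

It is useful to see why one might expect the opposite. If the glass transition were continuous, at $c\lambda^2=1$, it would meet the spinodal exactly at $c=(q-1)^2$, for every $y$ and $\gamma$.

The intuition for what prevents this is as follows. The replicas on one vertex form a mean-field Potts ferromagnet. For large $y$ and $q$, it orders discontinuously near $g=2\log q$, long before its linear instability at $g=q$. Before the jump the replicas are almost independent, and after it they are almost identical. In both cases they act like a single coloring.

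The proof must also control mixtures of these two regimes and the feedback from neighbors, for all $y$ at once. It does so through the mutual information $I(n;n')$ between the color counts at the ends of an edge.

From now on $\lesssim$ hides absolute constants, $q$ is large, and
$$\varepsilon=\sqrt{\frac{\log q}{qc}} .$$

**Lemma 3.** *If a state is non-reconstructible or realizable, then every function $F(x)\in[0,1]$ with mean $\alpha>0$ satisfies*
$$-\operatorname{Cov}(F,F')\lesssim\alpha^{3/2}\sqrt{\log(e/\alpha)/c}.\tag{2}$$

This inequality is the only use we make of the two hypotheses.

**Lemma 4.** *Let a stable paramagnetic state satisfy (2). If $c\le q^3$, $c\lambda>(q-1)/2$ and $\lambda>\varepsilon$, then $I(n;n')\lesssim q\lambda\varepsilon$.*

**Lemma 5.** *A stable paramagnetic state with $c\lambda>1$ satisfies $\lambda\lesssim\sqrt{I(n;n')/q}+1/c$.*

*Proof of Theorem 2.* Suppose $c\le q^3$ and $c\lambda>(q-1)/2$. If $\lambda>\varepsilon$, the three lemmas give $\lambda\lesssim\sqrt{\lambda\varepsilon}+1/c$. Since $1/c<2\lambda/(q-1)$, the last term can be absorbed. Hence $\lambda\lesssim\varepsilon$ in every case. It follows that $q\lesssim c\varepsilon=\sqrt{c\log q/q}$, that is, $c\gtrsim q^3/\log q$. Choosing $\kappa$ small gives the theorem. ∎

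## V. Discussion and perspectives

The mechanism proposed in Ref. [2] is a paramagnet that survives until it becomes unstable towards the signal. With many colors on regular graphs, pairwise coupling does not bring this mechanism close to the KS threshold. The loss is of the same order as for one replica. The realizable case of Theorem 2 shows that equilibrating below $T_d$ would not restore it, because the required state is absent from the graph.

The result has definite limits. It does not exclude recovery from within a glassy or color-asymmetric state, or through perturbations outside $V$. It does not cover protocols that keep the replicas on a vertex out of equilibrium, or in which $y$ grows with $N$. The constant $q_0$ is large, so the numerical findings at $q=5$ are not contradicted.

Two questions remain. The first is whether $c_{\rm RSA}(y)\sim c_{\rm SA}$ uniformly in $y$, as the picture in Sec. IV suggests. The second is the extension to the Poisson graphs of Ref. [2], where the paramagnetic messages vary from edge to edge.

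## Appendix A: Cavity fields

We have $w(x)=\mathbb Ee^{\langle\phi,n\rangle}$, where the $\phi_s$ are independent $N(0,g/y)$. If $\mu=\int p^{\otimes y}dP$, then
$$w(x)Z(x)^c=\mathbb E\prod_ae^{h_{x^a}},\qquad h_s=\phi_s+\sum_{j=1}^c\log(1-bp^j_s),$$
with $p^1,\dots,p^c$ independent of law $P$. The updated message is therefore again a mixture. Its mixing law $\widehat P$ is the law of $p\propto e^h$ after reweighting by $(\sum_se^{h_s})^y$. This has the form of the one-step replica symmetry breaking recursion with parameter $y$ [10].

For a paramagnetic state, the invariant laws $P$ representing $\mu$ form a nonempty compact convex set. The continuous map $P\mapsto\widehat P$ preserves this set. By the Schauder–Tychonoff theorem we may take $\widehat P=P$, and then all $p_s>0$ almost surely.

Extend the pair law to
$$\mathbb P(dp,x,x',dp')\propto P(dp)\,p^{\otimes y}(x)\,\psi(x,x')\,p'^{\otimes y}(x')\,P(dp').$$
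Write $v=p-u$, $r=\langle p,p'\rangle$ and $m=n/y$. The following properties can be read off from this formula and from $\widehat P=P$.

**(a)** Given $(x,x')$, the vectors $p$ and $p'$ are independent. Their laws depend only on $n$ and on $n'$, respectively.

**(b)** The law of $(p,p')$ is proportional to $(1-br)^yP(dp)P(dp')$. Given $(p,p')$, the pairs $(x^a,x'^a)$ are independent, with law $p_sp'_t(1-b\delta_{st})/(1-br)$. The first marginal of this law is $\hat p_s=p_s(1-bp'_s)/(1-br)$.

**(c)** Given $x$, the vector $p$ is distributed as $e^h/\sum_se^{h_s}$, where now
$$h=gm+\phi+\sum_{j=1}^c\log(1-bp^j).$$
Here $\phi$ is as above, and the $p^j$ are independent with the law of $p'$ given $x$.

For a function $F$ of $(n,p)$, put $KF=\mathbb E[F'\mid n]$. We extend $V$ to such functions. By (a), this only adds the eigenvalue zero, so stability, the value of $\lambda$ and inequality (2) all carry over.

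Stability says that the quadratic form
$$\mathcal B(F)=\frac1c\operatorname{Var}F-\operatorname{Cov}(F,F')$$
is nonnegative. Hence **$\sqrt{\mathcal B}$ is a seminorm**. For vector-valued $F$ we sum $\mathcal B$ over the coordinates and write $\|F\|^2=\mathbb E|F|^2$.

Let $F^\circ$ be $F$ minus the average of its coordinates. Then $\mathcal B(F^\circ)\le\mathcal B(F)$, since the two parts are orthogonal for $\mathcal B$. For $F\in V$, diagonalizing $K$ gives
$$\mathcal B(F)\le(\lambda+1/c)\|F\|^2,\qquad\|KF\|^2\le\lambda\big(\mathcal B(F)+\|F\|^2/c\big).\tag{A1}$$

## Appendix B: Sparse sets

### 1. Proof of Lemma 3 for realizable states

This is the first-moment argument behind the edge–vertex entropy inequality [11]. Take a configuration that approximately realizes the state, and mark each vertex $i$ independently with probability $F(x_i)$. The marks $(\zeta,\zeta')$ on an edge are then approximately independent of the planted colors, with $\mathbb E\zeta=\alpha$ and $\mathbb E\zeta\zeta'=\mathbb EFF'$.

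In the configuration model, the expected number of markings with such statistics is
$$\exp\Big\{N\Big[H(\zeta)-\tfrac{c+1}2I(\zeta;\zeta')+o(1)\Big]\Big\},$$
where $H(\zeta)$ is the entropy and the error vanishes as $N\to\infty$ and then $\delta\to0$. Conditioning on a simple graph costs a constant factor. The bracket must therefore be nonnegative in the limit.

Now $H(\zeta)\le\alpha\log(e/\alpha)$. If $\Delta=\alpha^2-\mathbb EFF'>0$, restricting to the event $\zeta=\zeta'=1$ gives $I(\zeta;\zeta')\ge\Delta^2/(2\alpha^2)$. These bounds imply (2).

### 2. Proof of Lemma 3 for non-reconstructible states

Non-reconstruction was related to configurations on random graphs by Shriver [12]. We give a direct proof, using the Lyapunov function of parallel dynamics in symmetric networks [13].

Replacing $F$ by $F/8$, we may assume $\alpha\le1/8$. Since $-\operatorname{Cov}(F,F')\le\alpha^2$, we may also assume $c\alpha\ge\log(e/\alpha)$. Put $\ell=\lceil c\alpha\rceil\le2c\alpha$ and
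$$\Phi(z)=\mathbb P(\mathrm{Bin}(c,z)<\ell).$$
This function decreases strictly from $1$ to $0$ on $[0,1]$, and its integral is $\ell/(c+1)$.

Define $F_0=F$ and $F_{k+1}=\Phi\big((KF_k+\eta_k)/2\big)$, with $\eta_k\in[0,1]$ chosen so that $\mathbb EF_{k+1}=\alpha$. Such a choice exists by continuity. At $\eta_k=0$ the mean is at least $1/2$, by Markov's inequality. At $\eta_k=1$ it is at most $\Phi(1/2)\le e^{-c/8}<\alpha$.

By induction, $F_k(x)$ is the probability, given the root $x$, that a randomized test on generation $k$ accepts. Indeed, let each child report either its own test or a Bernoulli$(\eta_k)$ bit, with equal probabilities. The root accepts if fewer than $\ell$ reports equal one. Non-reconstruction therefore gives $F_k\to\alpha$.

Let $\Gamma(z)=-\int_0^z\Phi^{-1}$, a convex function, and set
$$\mathcal L(F,G)=\tfrac12\mathbb E[G\,KF]+\mathbb E\Gamma(F)+\mathbb E\Gamma(G).$$
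The function $F_{k+1}$ minimizes $\mathcal L(F_k,\cdot)$ among $[0,1]$-valued functions of mean $\alpha$, with Lagrange multiplier $\eta_k/2$. Since $\mathcal L$ is symmetric, $\mathcal L(F_k,F_{k+1})$ is nonincreasing and at most $\mathcal L(F,F)$. Passing to the limit and using $\Gamma(F)\le F\,\Gamma(1)$, we obtain
$$-\operatorname{Cov}(F,F')\le4\big[\alpha\Gamma(1)-\Gamma(\alpha)\big]=4\int_0^\alpha\Big(\Phi^{-1}(t)-\frac\ell{c+1}\Big)dt .$$
Chernoff's bound gives $c\,\Phi^{-1}(t)-\ell\lesssim\sqrt{\ell\log(1/t)}+\log(1/t)$. Integrating, and using $\ell\le2c\alpha$ and $\log(e/\alpha)\le c\alpha$, proves (2). ∎

### 3. Consequences for stable states

Let $F$ be a scalar function of $(n,p)$. Stability alone gives
$$\mathcal B(F)\lesssim\|F\|^2/c\qquad\text{if }\mathbb P(F\ne0)\le1/c.\tag{B1}$$
For $F\ge0$ this follows from $-\operatorname{Cov}(F,F')\le(\mathbb EF)^2$ and Cauchy–Schwarz. In general, split $F$ into its positive and negative parts.

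If (2) also holds and $1/c\le\alpha\le1$, then
$$\mathcal B(F)\lesssim\alpha^{3/2}\sqrt{\log(e/\alpha)/c}\qquad\text{if }0\le F\le1,\ \mathbb EF\le\alpha,\tag{B2}$$
$$\mathcal B(F)\lesssim\sqrt{\alpha\log(e/\alpha)/c}\;\|F\|^2\qquad\text{if }\mathbb P(F\neq0)\le\alpha.\tag{B3}$$
The first bound is immediate. For the second, take $F\ge0$ with $\|F\|=1$, and write
$$F=\int_0^{\sqrt c}\mathbf 1_{F>t}\,dt+(F-\sqrt c)_+ .$$
The level sets have probability at most $\alpha_t=\min(\alpha,t^{-2})$. The triangle inequality, (B1) and (B2) give
$$\sqrt{\mathcal B(F)}\lesssim c^{-1/4}\int_0^\infty\alpha_t^{3/4}\log^{1/4}(e/\alpha_t)\,dt+c^{-1/2}\lesssim\Big(\frac{\alpha\log(e/\alpha)}c\Big)^{1/4}.$$

Taking $\alpha=1$ in (B3) bounds the negative eigenvalues, and stability bounds the positive ones. Thus
$$\|KF-\mathbb EF\|\lesssim c^{-1/2}\|F\|.\tag{B4}$$

## Appendix C: The information carried by an edge

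We prove Lemma 4. Put $\Lambda=\sqrt{\lambda\varepsilon}$, so that $\varepsilon\le\Lambda\le\lambda$. By (B4), $c\lambda^2\lesssim1$. Since $c\lambda\gtrsim q$, we get
$$c\gtrsim q^2,\qquad\frac1c\lesssim\varepsilon,\qquad\frac\lambda\varepsilon\lesssim\sqrt{\frac q{\log q}},\qquad q\Lambda\lesssim\Big(\frac{\log q}q\Big)^{1/4}.$$
We also write $R=\mathbb E|v|^2$.

### 1. One replica

Applying (B2) to each $p_s$ gives
$$\mathcal B(v)\lesssim\varepsilon.\tag{C1}$$

Under $P\otimes P$ the mean of $r$ is $1/q$. Reweighting by a decreasing function of $r$ lowers the mean of every increasing function of $r$. By (b), therefore, $\mathbb Er\le1/q$. Comparing the weights $(1-br)^y$ and $(1-br)$ in the same way gives
$$\mathbb P(x^1=x'^1)=\mathbb E\frac{(1-b)r}{1-br}\le\frac{1-b}{q-b}=\frac1q-\frac{q-1}q\,\theta .$$
On the other hand, summing (2) over the functions $\mathbf 1_{x^1=s}$ bounds this probability below by $1/q-O(\varepsilon)$. Hence
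$$\theta\lesssim\varepsilon,\qquad b\le q\theta=o(1),\qquad cb^2\lesssim q\log q.\tag{C2}$$

### 2. The polarization sits on few colors

We claim that
$$\mathcal B(v)\lesssim\Lambda R+\lambda/y.\tag{C3}$$
Let $R_0$ be a small absolute constant, chosen below. If $y\le4096$ or $R\ge R_0$, then (C1) suffices. So assume $y>4096$ and $R<R_0$.

*The coupling is at most logarithmic.* By (b), $|\hat p-p|\le4b|v'|$, and so
$$\mathbb E|m-u|^2\le1/y+2R.$$
In particular $\mathbb E|m|^2<1/4$.

Hölder's inequality and color symmetry show that $Z(x)=\int\prod_s(1-bp_s)^{n_s}dP$ is largest when all replicas agree. The law of $x$ is proportional to $wZ^{c+1}$, so
$$\mathbb P(|m|^2\le1/2)\le q^ye^{-gy/4}.$$
If $g>8\log q$, this contradicts $\mathbb E|m|^2<1/4$. Thus $g\le8\log q$.

*Decomposition of the field.* Let $\xi=(\log(1-bp))^\circ\in V$. Then $|\xi|\le2b|v|$ and $|\xi_s|\le2b$. By (c),
$$h^\circ=g(m-u)+\phi^\circ+cK\xi+\Delta,\tag{C4}$$
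where, given $x$, the term $\Delta$ is a sum of $c$ independent centered copies of $\xi'$. Using $c\lambda^2\lesssim1$ and (C2),
$$\mathbb E|h^\circ|^2\lesssim g^2(R+1/y)+qg/y+(c^2\lambda^2+c)b^2R\lesssim q\log q\,(R+1/y).$$
Put $p_0=q^{-3/4}$. Split $p=p^{\rm lo}+p^{\rm hi}$, with $p^{\rm lo}_s=\min(p_s,p_0)$.

*The low part.* In each realization, all the $p_s^{\rm lo}$ are values of one $p_0$-Lipschitz function at the points $h_s^\circ$. Thus $|(p^{\rm lo})^\circ|\le p_0|h^\circ|$. By (A1),
$$\mathcal B\big((p^{\rm lo})^\circ\big)\lesssim\lambda\,q^{-1/2}\log q\,(R+1/y)\lesssim\Lambda R+\lambda/y,$$
because $\lambda/\Lambda\lesssim q^{1/4}$.

*The high part.* We show that
$$\mathbb P(p_s>p_0)\lesssim\frac\lambda{q\varepsilon}.\tag{C5}$$
Jensen's inequality gives $p_s\le e^{h^\circ_s}/q$. So $p_s>p_0$ forces one of the four terms of (C4) to exceed $L=(\log q)/16$ at color $s$. We bound the four probabilities in turn.

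1. The first term requires $m_s>1/128$. By Markov's inequality this has probability at most $128/q$.

2. The second term is Gaussian with variance at most $8\log q/y$. It exceeds $L$ with probability at most $q^{-y/4096}\le1/q$.

3. By convexity, $-\beta^{-1}\log(1-bp_s)\in[0,p_s]$. So (B2) gives $\mathcal B(\xi)\lesssim b^2\varepsilon$, and (A1) gives $\|K\xi\|^2\lesssim\lambda b^2\varepsilon$. By color symmetry and Chebyshev's inequality, the third term exceeds $L$ with probability
$$\lesssim\frac{c^2\lambda b^2\varepsilon}{q\log^2q}\lesssim\frac{c\lambda\varepsilon}{\log q}=\frac\lambda{q\varepsilon}.$$

4. Given $x$, the summands of $\Delta_s$ are bounded by $4b=o(1)$, and their total variance is at most $W=cK(\xi_s^2)$. If $W\le L/64$, Bernstein's inequality bounds the probability of $\Delta_s>L$ by $e^{-16L}=1/q$. Next, $\mathbb EW\le4cb^2R/q\le L/128$, which fixes the choice of $R_0$. By (B4), $\operatorname{Var}W\lesssim c\,\mathbb E\xi_s^4\lesssim b^2\log q$. Hence $\mathbb P(W>L/64)\lesssim b^2/\log q\lesssim q/c\lesssim1/q$.

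Since $\lambda>\varepsilon$, this proves (C5). Now apply (B3) to each $p_s^{\rm hi}$, with $\alpha$ a constant multiple of $\lambda/(q\varepsilon)$. As $|p^{\rm hi}|\le|v|$, we get
$$\mathcal B\big((p^{\rm hi})^\circ\big)\le\mathcal B(p^{\rm hi})\lesssim\sqrt{\frac{\lambda\log q}{q\varepsilon c}}\,R=\Lambda R .$$
Since $v=(p^{\rm lo})^\circ+(p^{\rm hi})^\circ$, the triangle inequality gives (C3).

### 3. Stability bounds the effective interaction

Put $A=q\theta y$ and $J=A|v|^2$. We claim that
$$\mathbb EJ\lesssim q\Lambda,\qquad I(p;p')\lesssim q\Lambda^2.\tag{C6}$$

Let $\pi$ be the law of $p$. By (b), the density of $(p,p')$ with respect to $\pi\otimes\pi$ is
$$\Psi(p,p')\,e^{-U(p)-U(p')},\qquad\Psi=(1-q\theta\langle v,v'\rangle)^y,$$
for a bounded function $U$ that is invariant under color permutations. Let $\bar\Psi$ be the average of $\Psi$ over the permutations of the colors of $p'$.

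Jensen's inequality gives $\bar\Psi\ge1$, and therefore
$$e^{U(p)}=\int\bar\Psi\,e^{-U(p')}\pi(dp')\ge e^{-\mathbb EU}.$$
So $U+\mathbb EU\ge0$ and $\mathbb EU\ge0$. Moreover,
$$0\le I(p;p')=\mathbb E\log\Psi-2\mathbb EU\le A\mathcal B(v)-2\mathbb EU.$$
It follows that
$$I(p;p')\le A\mathcal B(v),\qquad\mathbb EU_+\le2\mathbb EU\le A\mathcal B(v).\tag{C7}$$
For $y=1$, the claim follows from (C1), (C2) and $J\le q\theta$. Assume from now on that $y\ge2$.

*Polarized vertices attract each other.* Let $f(z)=\min(z,z^2)$. We show that, for an absolute constant $\kappa_0>0$,
$$\log\bar\Psi\ge\kappa_0f(z)/q,\qquad z=\sqrt{JJ'}.\tag{C8}$$
For a uniform color permutation $\tau$, the variable $Y=-A\langle v,\tau v'\rangle$ has mean $0$ and variance $z^2/(q-1)$. It satisfies $|Y|\le z\le y/2$. Also $\bar\Psi=\mathbb E_\tau\chi(Y)$, with $\chi(Y)=(1+Y/y)^y$.

If $z\le4$, then $\chi''\ge e^{-8}/2$ on $[-z,z]$, and (C8) follows.

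If $z>4$, put $z_1=z/(q-1)$. Since $\chi'''\ge0$, on $[-z,z]$ the function $\chi$ lies above the quadratic that meets it at $-z$ and is tangent to it at $z_1$. The law with mass $1/q$ at $-z$ and the rest at $z_1$ has the same first two moments as $Y$. Therefore $\bar\Psi\ge(1-1/q)\chi(z_1)$, and
$$\log\bar\Psi\ge\frac{z/2-1}{q-1}\ge\frac z{4q}.$$

*Stability limits this attraction.* For $t\in2^{\mathbb Z}$, consider the permutation-invariant set
$$D_t=\{t\le J<2t,\ U\le\kappa_0f(t)/4q\},$$
and let $\alpha_t=\pi(D_t)$. By (C8) and stability,
$$\alpha_t^2\,e^{\kappa_0f(t)/2q}\le\mathbb P(p\in D_t,\ p'\in D_t)\le\alpha_t^2+\alpha_t/c .$$
Thus $f(t)\alpha_t\lesssim(q/c)\min(1,q/f(t))$. We use this bound for $t\ge1/q$. For $t<1/q$ we use $\alpha_t\le1$ and $q^{-2}\le q/c$. Summing over $t$ gives
$$\sum_tf(t)\alpha_t\lesssim\frac{q\log q}c=(q\varepsilon)^2 .$$

Outside the sets $D_t$ we have $f(J)\lesssim qU_+$. So (C7) yields
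$$\mathbb Ef(J)\lesssim qA\mathcal B(v)+(q\varepsilon)^2.$$
Put $j=\mathbb EJ=AR$. By (C2) and (C3), $A\mathcal B(v)\lesssim\Lambda j+q\Lambda^2$. The convex function $z^2/(1+z)$ lies below $f$, so
$$\frac{j^2}{1+j}\lesssim q\Lambda\,j+(q\Lambda)^2 .$$
Since $q\Lambda=o(1)$, this forces $j\lesssim q\Lambda$. Then $A\mathcal B(v)\lesssim q\Lambda^2$, and (C7) completes the proof of (C6).

### 4. From fields to counts

Compare the law of $(p,n,p',n')$ with two independent copies of the following: draw $p\sim\pi$, then draw $n$ multinomial with parameters $(y,p)$. The relative entropy between these two laws bounds $I(n;n')$ from above. The chain rule gives
$$I(n;n')\le I(p;p')+2y\,\mathbb ED(\hat p\|p)+I(n;n'\mid p,p').\tag{C9}$$

For the second term, the $\chi^2$ bound gives $D(\hat p\|p)\le4b^2\sum_sp_s(v'_s)^2$. By (B4) and $c\gtrsim q^2$,
$$\mathbb E\sum_sp_s(v_s')^2=\frac Rq+\sum_s\operatorname{Cov}\big(v_s,(v_s')^2\big)\lesssim\frac Rq .$$
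So this term is $\lesssim yb^2R/q\le\theta\,\mathbb EJ\lesssim q\Lambda^2$.

For the third term, fix $(p,p')$. Divide the one-replica joint law in (b) by the square roots of its two marginals, and let $1=\rho_1\ge\rho_2\ge\cdots$ be the singular values of the resulting matrix. This matrix differs from one of rank one by a diagonal matrix with entries at most $2b\sqrt{p_sp'_s}$. Hence $\sum_{k\ge2}\rho_k^2\le4b^2r$.

The corresponding matrix for $(n,n')$ is the $y$-th symmetric tensor power. Its singular values are the monomials of degree $y$ in the $\rho_k$. By Jensen's inequality, mutual information is at most the logarithm of the sum of the squared singular values. Therefore
$$I(n;n'\mid p,p')\le\mathbb E\log\prod_{k\ge2}\frac1{1-\rho_k^2}\le8b^2\,\mathbb Er\lesssim q\varepsilon^2 .$$

All three terms of (C9) are $\lesssim q\Lambda^2=q\lambda\varepsilon$. This proves Lemma 4. ∎

## Appendix D: From information to the spinodal

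We prove Lemma 5. Since $\lambda>1/c$, stability implies that $KF=-\lambda F$ for some nonzero $F(n)\in V$. For $k\le\lfloor q/2\rfloor$ put $G_k=F_{2k-1}-F_{2k}$. These functions are nonzero and have the same norm, which we normalize to one. The transposition of colors $2k-1$ and $2k$ changes the sign of $G_k$ and fixes the others.

Let $\tilde G_k=G_k\mathbf 1_{|G_k|\le\sqrt c}$. These functions have the same symmetries, and hence mean zero. Put $C=\mathbb E\tilde G_k\tilde G_k'$, which does not depend on $k$.

The difference $G_k-\tilde G_k$ is supported on an event of probability at most $1/c$. By (B1) and the triangle inequality,
$$\lambda\le\mathcal B(G_k)\lesssim\mathcal B(\tilde G_k)+1/c\lesssim|C|+1/c .$$
Stability, applied to $\tilde G_k^2$, also gives
$$\mathbb E(\tilde G_k\tilde G_k')^2\le1+\mathbb E\tilde G_k^4/c\le2.$$

For real $z$, define
$$\Theta=\sum_k\big[z\tilde G_k\tilde G_k'-\log\cosh(z\tilde G_k\tilde G'_k)\big].$$
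If $n$ and $n'$ are independent with their true marginals, then $e^\Theta$ has mean one. To see this, apply each transposition to $n$ independently with probability $1/2$.

The variational formula for relative entropy and the bound $\log\cosh t\le t^2/2$ now give
$$I(n;n')\ge\mathbb E\Theta\ge\lfloor q/2\rfloor\,(zC-z^2).$$
Taking $z=C/2$ yields $C^2\lesssim I(n;n')/q$, which proves the lemma. ∎
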